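# On the Undecidability of Independence Implication for Probabilistic Logic Program Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A program structure is a lifted probabilistic logic program whose probabilities are left open. Rückschloß and Weitkämper derive conditional independencies from program structures by d-separation and propose to develop constraint-based causal discovery on this basis. However, all groundings of a clause share one probability. A program structure may therefore imply further independencies for every choice of its parameters.

We show that these independencies admit no complete effective calculus. For acyclic program structures with negation and hidden atoms, it is undecidable whether finitely many independencies between Boolean ground atoms entail another one, even if each conditions on at most two atoms. It is also undecidable whether a given independence model is explained by any program structure, even under causal sufficiency. The latter question, without the sufficiency requirement, becomes decidable once the number of hidden atoms is bounded. Finally, suppose that every observed atom has a probabilistic fact. If hidden common causes are admitted, the independencies then determine no causal relation: one fixed structure with two random clauses reproduces them with any prescribed acyclic causal graph.

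## 1 Introduction

Under the distribution semantics [18], a ProbLog program [5] defines a distribution on ground atoms by letting every ground instance of a clause fire independently. Rückschloß and Weitkämper [17] separate such a program into a database, a choice of probabilities and a *program structure*. They ask which conditional independencies follow from the structure and the database alone. They give a correct oracle based on d-separation and prove it complete for positive programs with singly connected ground graphs and non-trivial probabilities. Their further aim is a theory of constraint-based causal discovery for probabilistic logic programs.

In this paper, we ask whether such a theory exists for the full class of program structures. The difficulty is visible in a small example.

**Example 1.** Consider a lamp that is controlled by switches. Each switch is on with an unknown probability $p$. A circuit conducts if its first two switches are on and its last two are off. A conducting circuit lights the lamp with an unknown probability $s$:

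$$\_::on(X)\leftarrow switch(X). \tag{RC1}$$

$$\_::lamp\leftarrow circuit(X_1,X_2,Y_1,Y_2),\ on(X_1),\ on(X_2),\ \neg on(Y_1),\ \neg on(Y_2). \tag{RC2}$$

Let the database contain the switches $a,b,c$ and the tuples $circuit(a,b,c,c)$ and $circuit(c,c,a,b)$. The two circuits never conduct together, so

$$\Pr(lamp)=sp(1-p),\qquad \Pr(lamp\wedge on(a))=\Pr(lamp\wedge on(b))=sp^2(1-p).$$

Hence $on(a)$, $on(b)$ and $lamp$ are pairwise independent for all $p$ and $s$, although both switches are causes of the lamp. Further, once we observe $on(b)$, the lamp can only shine if $on(a)$ holds.

Independencies of this kind cannot be dismissed as numerical accidents, since they survive every change of the parameters. To reason with them, one would like to know which rules they obey, which combinations of them can occur, and what they reveal about causation.

We show that the first two questions are undecidable if negation and hidden atoms are allowed. Their input is only a finite list of statements about Boolean variables, with no program and no logical formula. For Bayesian networks and for arbitrary Boolean distributions, both questions are decidable. Our proof lets independencies describe a configuration of points and lines whose coordinates include probabilities of atoms. These probabilities are polynomials with integer coefficients, which suffices to express Hilbert's tenth problem. The same constructions give a negative answer to the third question, provided that the observed atoms have probabilistic facts and hidden common causes are admitted.

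## 2 On the Logic of a Propositional Causal Structure

We first recall what is known without shared parameters. Throughout, $\mathbf V$ is a finite set of Boolean variables.

**Definition 1 (Statements and Rules).** A **statement** $\langle A,B\mid\mathbf Z\rangle$ consists of distinct $A,B\in\mathbf V$ and a set $\mathbf Z\subseteq\mathbf V\setminus\{A,B\}$. We omit $\mathbf Z$ if it is empty. The statement **holds** in a distribution if

$$\Pr(a,b,\mathbf z)\Pr(\mathbf z)=\Pr(a,\mathbf z)\Pr(b,\mathbf z)\tag{1}$$

for all values $a,b,\mathbf z$ of $A,B,\mathbf Z$. An **independence model** is a set of statements. A **rule** $\Sigma\vdash\sigma$ consists of a finite set $\Sigma$ of statements and a statement $\sigma$. It is **valid** for a class of independence models if every model in the class that contains $\Sigma$ also contains $\sigma$.

**Theorem 1 (Verma and Pearl [20], Meek [11]).** *A statement $\langle A,B\mid\mathbf Z\rangle$ holds in all Boolean Bayesian networks on a directed acyclic graph if and only if $\mathbf Z$ d-separates $A$ and $B$ in this graph.* $\square$

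Verma and Pearl [21] give an algorithm that decides whether an independence model arises from d-separation, and constructs a suitable graph if it does. Hidden variables do not affect decidability, because one hidden common cause for each pair of observed variables suffices [14, §2.6]. Constraint-based discovery [19] reports the features common to all suitable graphs. Pearl [14, §2.4] justifies this by *stability*: the relevant independencies are those that persist when the parameters vary.

**Example 2.** The rule $\langle A,B\rangle,\langle A,C\rangle\vdash\langle A,B\mid C\rangle$ is valid for d-separation. The stable independencies of Example 1 violate it for $A=on(a)$, $B=lamp$ and $C=on(b)$.

Boege et al. [2] observe a similar effect of shared parameters in Gaussian networks. Wurm et al. [22] study the causal order of a probabilistic logic program under a faithfulness assumption, which excludes this effect.

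For discrete variables with unboundedly many values, validity of rules is undecidable by Li [8] and by Kühne and Yashfe [7]. This does not transfer to Boolean variables. There, (1) is a system of equations in finitely many real unknowns, so validity is decidable, although Makowski [9] shows it to be co-NEXPTIME-hard.

## 3 A Formalism for the Independencies of a Program Structure

We use the formalism of [17] and recall the parts that we need.

**Definition 2 (Program Structure).** A **program structure** $\mathbf P$ consists of a stratified Datalog program, a set of integrity constraints and finitely many **random clauses**

$$\_::R\leftarrow R_1,\dots,R_m,L_1,\dots,L_n.$$

Here $R$ is a random atom, the **causes** $R_i$ are random literals, and the **condition** $L_1,\dots,L_n$ consists of logical literals. A **database** $\mathcal E$ is a finite structure that satisfies the constraints after the Datalog program has been applied. A **choice of parameters** assigns probabilities $\pi_1,\dots,\pi_d\in[0,1]$ to the random clauses.

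A **grounding** of a random clause is an interpretation of its variables that satisfies its condition. Every grounding has its own **error term**, which is true with the probability of the clause, independently of all other error terms. The ground random atoms are called **ground variables**. A ground variable is true if and only if it is the head of a grounding whose causes and error term are all true. The **ground graph** has an edge from each atom among the causes of a grounding to its head. As in [17], we require it to be acyclic for every database.

**Definition 3 (Instance).** An **instance** over $\mathbf V$ is a pair $(\mathbf P,\mathcal E)$ together with an identification of $\mathbf V$ with distinct ground variables. These are **observed**, and the remaining ground variables are **hidden**. The instance **implies** a statement if the statement holds for every choice of parameters. The implied statements form the **independence model of the instance**.

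A **hidden path** is a directed path in the ground graph whose inner nodes are hidden. The **causal graph** on $\mathbf V$ has an edge $A\to B$ if there is a hidden path from $A$ to $B$. The instance is **causally sufficient** if no hidden variable has hidden paths to two different observed variables. It is **leaky** if every observed variable has a probabilistic fact, that is, a grounding without causes.

**Example 3.** In Example 1, let $on(a)$, $on(b)$ and $lamp$ be observed. The instance is causally sufficient, and its causal graph is $on(a)\to lamp\leftarrow on(b)$. Its independence model consists of the three unconditional statements.

Summing over the values of the error terms gives the following observation.

**Proposition 1.** *In an instance, the probability of every event is a polynomial in $\mathbb Z[\pi]:=\mathbb Z[\pi_1,\dots,\pi_d]$. A statement is implied if and only if the equations (1) are polynomial identities. Hence, for algebraically independent parameters in $(0,1)$, the statements that hold are exactly the implied ones.* $\square$

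In particular, it is decidable whether a *given* instance implies a given statement. Our questions concern the class of all instances. The following structure $\mathbf U$ provides all the instances needed for our negative results. Its Datalog program and constraint only serve to enforce acyclicity.

**Program 1 (The Structure $\mathbf U$).**

```prolog
% Random part
_ :: r(X) :- fact(X).
_ :: r(X) :- rule(X,Y1,Y2,Y3), r(Y1), r(Y2), \+r(Y3).
% Internal part and constraint
below(Y,X) :- rule(X,Y,_,_).
below(Y,X) :- rule(X,_,Y,_).
below(Y,X) :- rule(X,_,_,Y).
below(X,Z) :- below(X,Y), below(Y,Z).
:- below(X,X).
```

## 4 The Limits of a Symbolic Calculus for Conditional Independencies

A rule is **valid for program structures** if it is valid for the independence models of all instances. A correct and complete effective calculus would enumerate exactly these rules. Our main result shows that there is none. The proofs of Theorems 2 to 5 are given in the appendix.

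**Theorem 2 (Undecidability of Implication).** *From a polynomial $F$ with integer coefficients one can compute a rule $\Sigma\vdash\sigma$, whose conditioning sets have at most two elements, such that the following are equivalent:*

*i) $F$ has an integer zero.*

*ii) Some instance implies all of $\Sigma$ but not $\sigma$.*

*iii) Some instance of $\mathbf U$ implies all of $\Sigma$ but not $\sigma$.*

*Consequently, the rules that are valid for program structures are not recursively enumerable.*

The proof encodes arithmetic by incidences of points and lines, following von Staudt. Such encodings appear in Boege's work on Gaussian independence [1] and in [7]. The additional step here makes the *probability of an atom* available as a coordinate. By Proposition 1, this coordinate is an integer polynomial. We then recover the integers from a Pell equation, as Denef [4] does for polynomial rings. We rely on Hilbert's tenth problem over $\mathbb Z$ [10] and do not use the recently announced result over $\mathbb Q$ [13].

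The implication from ii) to i) only uses that probabilities are integer polynomials in the parameters. So Theorem 2 persists if we also allow deterministic rules for random atoms, as ordinary ProbLog does.

Next, we turn to the task that Verma and Pearl [21] solve for Bayesian networks.

**Theorem 3 (Undecidability of Discovery).** *No algorithm decides, given $\mathbf V$ and an independence model $\mathcal I$ over $\mathbf V$, whether $\mathcal I$ is the independence model of an instance. The same holds if we ask for a causally sufficient instance.*

Under causal sufficiency, the hidden variables merely describe the private mechanism of each observed variable. The next theorem shows that hidden variables are nevertheless indispensable for undecidability.

**Theorem 4 (Boundedly Many Hidden Variables).** *There is an algorithm that decides, given $\mathbf V$, $\mathcal I$ and $k\ge0$, whether $\mathcal I$ is the independence model of an instance in which at most $k$ hidden variables are ancestors of observed variables.*

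**Corollary 1.** *The set of rules valid for program structures is $\Pi^0_1$-complete. Further, there is no computable function $f$ such that every independence model of an instance over $\mathbf V$ is also that of an instance with at most $f(|\mathbf V|)$ hidden ancestors of $\mathbf V$.*

*Proof.* The invalid rules can be enumerated by running the algorithm of Theorem 4 for all $k$. Hardness follows from Theorem 2 and the $\Sigma^0_1$-completeness of Hilbert's tenth problem. A computable $f$ would, by Theorem 4, contradict Theorem 3. $\square$

Thus program structures have no analogue of the bound on hidden variables recalled in Section 2. Finally, we ask what can be concluded from an independence model that is known to have an explanation.

**Theorem 5 (Arbitrary Causal Graphs).** *Let $\mathcal I$ be the independence model of a leaky instance over $\mathbf V$, and let $H$ be any directed acyclic graph on $\mathbf V$. Then $\mathcal I$ is the independence model of an instance of $\mathbf U$, in general with hidden common causes, whose causal graph is $H$. Moreover, for every edge $A\to B$ of $H$ and all parameters in $(0,1)$, setting $A$ to true by intervention makes $B$ strictly more likely than setting it to false.*

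**Example 4.** Every d-separation model is the model of a leaky instance. Indeed, give each node a fact and one propositional clause for each valuation of its parents, and apply Theorem 1.

Now take the graph $A\to C\leftarrow B$ with the further edge $C\to D$. This is the standard case in which constraint-based discovery concludes that $C$ causes $D$, even if hidden common causes are admitted [19]. By Theorem 5, the structure $\mathbf U$ implies exactly the same independencies on a database where $D$ causes $C$ and $C$ causes no observed variable. These independencies are stable under every change of the parameters.

## 5 Conclusion

For acyclic program structures with negation and hidden atoms, the rules of conditional independence are not recursively enumerable. Moreover, it is undecidable whether an independence model has an explanation. For leaky instances, the independencies are compatible with every acyclic causal graph once hidden common causes are admitted. A discovery method for this class therefore needs more than stability. It may assume faithfulness to the ground graph, restrict the clauses, or bound the number of hidden atoms as in Theorem 4.

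Our results concern exact independence, and the dependencies in our constructions can be very weak. The constructions also make essential use of negation. We leave open whether implication is decidable for positive program structures.

## Appendix

We use three classical results.

- The set of integer polynomials that have an integer zero is $\Sigma^0_1$-complete [10].
- The first-order theory of $(\mathbb N,+)$ is decidable [6].
- If a real homogeneous polynomial $g(x,y)$ is positive for all $x,y\ge0$ with $x+y=1$, then $(x+y)^Ng$ has positive coefficients for all large $N$. This is Pólya's theorem [15]; see also [3, 16].

### A.1 Realizing polynomial distributions

A **formal distribution** on $\mathbf V$ is a family of polynomials $m_X\in\mathbb Z[u]$, for $X\subseteq\mathbf V$, such that

$$m_\emptyset=1,\qquad m_X\in c_Xu^{|X|}+u^{|X|+1}\mathbb Z[u]\quad\text{with } c_X>0.$$

We read $m_X$ as the probability that all variables in $X$ are true. The probability that exactly these variables are true is $\sum_{Y\supseteq X}(-1)^{|Y\setminus X|}m_Y$, which also has lowest term $c_Xu^{|X|}$. So we obtain a genuine distribution for all small $u>0$. A statement holds in the formal distribution if the equations (1) are identities in $u$. Equivalently, it holds for a small transcendental $u>0$.

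A **formal network** is a Bayesian network whose entries $\Pr(A=1\mid\text{parents})$ lie in $u\mathbb Z[u]$ and have a positive coefficient at $u$. It defines a formal distribution.

A **uniform program** is a finite acyclic propositional ProbLog program whose clauses all carry the same symbolic probability $t$. Definition 3 applies to it, with $t$ as the only parameter.

**Lemma 1.** *For every uniform program there are a database for $\mathbf U$ and a number $N$ such that the atoms of the program satisfy its defining equations with $t=f(1-f)s^N$. Here $f$ and $s$ are the parameters of $\mathbf U$. The independence model, the causal graph and causal sufficiency are preserved.*

*Proof.* Choose $N$ larger than the length of every body, and take the atoms as domain elements. For each clause $\gamma$, add new elements $h,g_0,\dots,g_{N-1}$ and let $g_N$ be the head of $\gamma$.

Let $y_1,\dots,y_N$ list $g_0$ and the positive body atoms, with repetitions. Let $z_1,\dots,z_N$ list $h$ and the negated body atoms in the same way. Insert $fact(g_0)$, $fact(h)$ and $rule(g_i,g_{i-1},y_i,z_i)$ for $1\le i\le N$.

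This chain makes the head true exactly if the body of $\gamma$ is true, $g_0$ is true, $h$ is false and the $N$ error terms of the chain are true. The last three conditions have joint probability $t$ and are independent for different clauses.

Since $t$ is a non-constant polynomial in $f$ and $s$, an equation is an identity in $t$ if and only if it is one in $f$ and $s$. The new variables of $\gamma$ lead only to its head, which gives the claims about the graph. $\square$

The next lemma uses Pólya's theorem in the same way as Mossel and Peres [12].

**Lemma 2.** *Let $\nu_1,\dots,\nu_k\in\mathbb Z[t]$ be positive on $(0,1)$ with sum $1$. For some $N$, the set $\{0,1\}^N$ can be partitioned into $k$ classes such that $N$ independent coins of bias $t$ land in class $i$ with probability $\nu_i(t)$.*

*Proof.* Write $\nu_i=t^a(1-t)^b\rho$, where $\rho\in\mathbb Z[t]$ is positive on $[0,1]$. Homogenize $\rho$ in $t$ and $1-t$ and apply Pólya's theorem. For a common large $N$ we obtain

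$$\nu_i=\sum_j n_{ij}\,t^j(1-t)^{N-j}$$

with non-negative integers $n_{ij}$. As the $\nu_i$ sum to $1$, comparing coefficients gives $\sum_i n_{ij}=\binom Nj$. Assign $n_{ij}$ of the words with $j$ ones to class $i$. $\square$

**Lemma 3.**

*a) For every formal distribution and every directed acyclic graph $H$ on $\mathbf V$, some instance of $\mathbf U$ has the same independence model and the causal graph $H$. It has the intervention property of Theorem 5.*

*b) For every formal network, some causally sufficient instance of $\mathbf U$ has the same independence model.*

*Proof.* Put $z:=(t(1-t))^M$ and $u:=tz$. Call a polynomial *of order $j$* if it has the form $z^j(c+z\,g(t,z))$, where $c>0$ and $g\in\mathbb Z[t,z]$ do not depend on $M$. As $0<z\le4^{-M}$ on $(0,1)$, finitely many such polynomials are all positive on $(0,1)$ for large $M$.

Since $u$ is non-constant in $t$, the substitution preserves the independence model. By Lemma 1, it suffices to construct uniform programs with the given distributions at $u=tz$.

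a) For an edge $e=(A,B)$ of $H$, put

$$\theta_e(\emptyset)=1,\qquad\theta_e(\{A\})=t,\qquad\theta_e(\{B\})=\theta_e(\{A,B\})=t^2,$$

and let $\theta_e(X)=0$ for all other $X$. Define

$$n_X:=t^{-|X|}\Big(m_X-u^3\sum_e\theta_e(X)\Big),\qquad \nu_X:=\sum_{Y\supseteq X}(-1)^{|Y\setminus X|}n_Y .$$

The sum over $e$ vanishes for $|X|>2$. Hence $n_X$ is a polynomial of order $|X|$, and so is $\nu_X$. Further, $\sum_X\nu_X=n_\emptyset=1-\sum_eu^3$.

For large $M$, Lemma 2 therefore yields coins with one class of probability $\nu_X$ for each $X$ and one class of probability $u^3$ for each edge. We take the coins as hidden facts and identify each word $w$ with the conjunction of literals that describes it. We add these clauses:

- $A\leftarrow w$, for each $w$ in the class of a set $X$ and each $A\in X$;
- $A\leftarrow w$ and $B\leftarrow w,A$, for each $w$ in the class of an edge $(A,B)$.

Exactly one word is true. Thus all variables of a set $Y$ are true with probability

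$$t^{|Y|}\sum_{X\supseteq Y}\nu_X+u^3\sum_e\theta_e(Y)=t^{|Y|}n_Y+u^3\sum_e\theta_e(Y)=m_Y.$$

The causal graph is $H$. For an edge $(A,B)$, an intervention on $A$ affects $B$ only in the class of this edge. Setting $A$ to true rather than false therefore raises the probability of $B$ by $u^3t>0$.

b) Let $\rho$ be the entry of a variable $A$ for a valuation $v$ of its parents. Then $\rho/t$ has order $1$, so it lies in $(0,1)$ for large $M$ and all $t\in(0,1)$. By Lemma 2, take new coins with a class of probability $\rho/t$, and add $A\leftarrow v,w$ for every word $w$ in that class. Doing this for all entries yields the network. Each coin serves only one observed variable. $\square$

*Proof of Theorem 5.* For each statement not in $\mathcal I$, choose a non-zero polynomial that witnesses the failure of (1). Choose positive integers $k_1,\dots,k_d$ at which none of these polynomials vanishes, and substitute $\pi_i:=k_iu$. The witnesses remain non-zero, so the independence model is unchanged.

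Let $m_X$ be the resulting probability that all of $X$ is true. Every true variable needs a true error term of its own, so $u^{|X|}$ divides $m_X$. The coefficient of $u^{|X|}$ is a sum of positive terms, one for each way of making all of $X$ true with exactly $|X|$ true error terms. The probabilistic facts provide one such way. So $(m_X)$ is a formal distribution, and Lemma 3a) applies. $\square$

### A.2 Recovering the integers

An **arithmetic system** is a finite set of constraints of the forms

$$a+b=c,\qquad a\cdot b=c,\qquad \mathrm{prob}(a).$$

One unknown $e$ is distinguished and always has the value $1$. We assume that every unknown occurs in a constraint.

A **formal solution** assigns non-zero elements of $\mathbb Z[u]$ to the unknowns and satisfies the equations. For each constraint $\mathrm{prob}(a)$, the value of $a$ must lie in $u\mathbb Z[u]$ and have a positive coefficient at $u$.

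A **solution in a distribution** on $\mathbf V$ assigns real numbers to the unknowns and satisfies the equations. For each constraint $\mathrm{prob}(a)$, we require that $0<a<1$ and that $a$ or $1-a$ is the probability of a variable in $\mathbf V$.

**Lemma 4.** *Let $w,x,y\in\mathbb Z[\pi]$ satisfy $x^2+y^2=1+wxy$, where $w$ is non-constant. Then $w$ divides $x$ or $y$.*

*Proof.* We may assume that $x,y\ne0$ and $\deg x\ge\deg y$, and we use induction on the sum of the total degrees. If the degrees were equal, $wxy$ would have larger degree than $x^2+y^2-1$. So $\deg x>\deg y$.

The polynomial $x':=wy-x$ satisfies the same equation together with $y$, and $xx'=y^2-1$. Hence $x'=0$ or $\deg x'<\deg y$. In either case $w$ divides $x'$ or $y$. Finally, $w$ divides $x'$ if and only if it divides $x$. $\square$

**Lemma 5.** *From an integer polynomial $F$ one can compute an arithmetic system with the following properties.*

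*a) If $F$ has an integer zero, the system has a formal solution.*

*b) If the system has a solution in the distribution of an instance at algebraically independent parameters, then $F$ has an integer zero.*

*Proof.* Replace each variable of $F$ by a difference of two new variables. The resulting polynomial $G(n_1,\dots,n_k)$ has an integer zero if and only if $F$ has one, and in this case it has a zero in positive integers. Write $G=G_+-G_-$, where $G_+$ and $G_-$ are non-zero and have non-negative coefficients.

Impose $\mathrm{prob}$ on unknowns $w,b,b',a_i,y_i$ for $1\le i\le k$, and require

$$a_i+x_i=1+w,\qquad x_i^2+y_i^2=1+wx_iy_i,\qquad n_iw=x_iy_i,$$

$$2G_+(n)+b=2G_-(n)+b'.$$

These equations involve only sums and products of unknowns and $1$. Naming their subterms turns them into an arithmetic system.

a) Let $(j_1,\dots,j_k)$ be a zero of $G$ in positive integers, and put $w:=u$. The map

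$$(x,y)\mapsto\big(x-uy,\ y+u(x-uy)\big)$$

preserves $x^2+y^2-uxy$. Applying it $j_i$ times to $(1,0)$ gives a solution $(x_i,y_i)$ of the second equation with $x_i\equiv1$ and $y_i\equiv j_iu$ modulo $u^2$.

Then $a_i:=1+u-x_i\equiv u$ modulo $u^2$, and $n_i:=x_iy_i/u$ has constant term $j_i$. Hence $G(n)\in u\mathbb Z[u]$. Put $b:=Cu$ and $b':=Cu+2G(n)$ for a large integer $C$. All these values have a positive lowest coefficient, so all subterms are non-zero.

b) As the parameters are algebraically independent, we can regard $\mathbb Z[\pi]$ as a subring of $\mathbb R$. By Proposition 1, it contains $w,b,b',a_i,y_i$, and hence $x_i$. As $0<w<1$, the polynomial $w$ is non-constant. Lemma 4 now gives $n_i=x_iy_i/w\in\mathbb Z[\pi]$.

Evaluate the last equation at $\pi=0$. The values $b(0)$ and $b'(0)$ are integers in $[0,1]$. Hence $2G(n(0))\in\{-1,0,1\}$, and $n(0)$ is an integer zero of $G$. $\square$

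### A.3 Encoding arithmetic by independencies

For a Boolean variable $A$, write $\tilde A:=A-\mathbb E A$ and $v_A:=\mathbb E\tilde A^2$. For a set $T$ of variables, write $\kappa_T:=\mathbb E\prod_{A\in T}\tilde A$. The statement $\langle A,B\rangle$ holds if and only if $\kappa_{AB}=0$.

**Lemma 6.** *From an arithmetic system one can compute $\mathbf V$, a set $\Sigma_0$ of statements with at most two conditioning variables, and a set $\Delta$ of unconditional statements with the following properties.*

*a) If all of $\Sigma_0$ holds and all of $\Delta$ fails in a distribution, the system has a solution in this distribution.*

*b) If the system has a formal solution, then there is a formal network in which all of $\Sigma_0$ holds and all of $\Delta$ fails.*

*Proof.* We describe the construction and prove a) along the way. To *require* a statement means to put it into $\Sigma_0$, and to *forbid* it means to put it into $\Delta$.

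**Points and lines.** A **frame** is a pair $(R,S)$ of independent non-constant variables. In a frame, every variable $X$ has unique coefficients $(h_X,x_X,y_X)$ with

$$\mathbb E[\tilde X\mid R,S]=h_X\tilde R\tilde S-x_X\tilde R-y_X\tilde S .$$

Note that $\kappa_{XR}=-x_Xv_R$ and $\kappa_{XS}=-y_Xv_S$.

We make $X$ **incident** to $L$ by requiring $\langle X,L\mid R,S\rangle$ and $\langle X,L\rangle$. Under the first statement, $\kappa_{XL}=\mathbb E\big[\mathbb E[\tilde X\mid R,S]\,\tilde L\big]$. So the second statement is then equivalent to

$$h_X\kappa_{LRS}=x_X\kappa_{LR}+y_X\kappa_{LS}.\tag{2}$$

We make $L$ **vertical** by requiring $\langle L,S\rangle$ and forbidding $\langle L,R\rangle$. Its value is $x(L):=\kappa_{LRS}/\kappa_{LR}$. We make $L$ **horizontal** by requiring $\langle L,R\rangle$ and forbidding $\langle L,S\rangle$. Its value is $y(L):=\kappa_{LRS}/\kappa_{LS}$.

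**The basic gadget.** Let $A,A'$ be vertical and $B,B'$ horizontal. The gadget $\Gamma(A,A';B,B')$ introduces new variables $X_1,X_2,X_3,L$ with these conditions:

- $X_1$ is incident to $A$ and $L$. We require $\langle X_1,S\rangle$ and forbid $\langle X_1,R\rangle$.
- $X_2$ is incident to $B$ and $L$. We require $\langle X_2,R\rangle$ and forbid $\langle X_2,S\rangle$.
- $X_3$ is incident to $A'$, $B'$ and $L$. We forbid $\langle X_3,R\rangle$ and $\langle L,R\rangle$.

By (2), the incidences with $A,B,A',B'$ give

$$h_{X_1}x(A)=x_{X_1}\ne0,\qquad h_{X_2}y(B)=y_{X_2}\ne0,$$

$$h_{X_3}x(A')=x_{X_3}\ne0,\qquad h_{X_3}y(B')=y_{X_3}.$$

So $x(A)$, $x(A')$, $y(B)$ and all $h_{X_i}$ are non-zero. Since $y_{X_1}=x_{X_2}=0$, the incidences with $L$ now read

$$\kappa_{LRS}=x(A)\kappa_{LR}=y(B)\kappa_{LS}=x(A')\kappa_{LR}+y(B')\kappa_{LS}.$$

This number is non-zero because $\kappa_{LR}\ne0$. Dividing by it, we obtain

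$$\frac{x(A')}{x(A)}+\frac{y(B')}{y(B)}=1.\tag{3}$$

**Equations.** Introduce $R$ and $S$ and require $\langle R,S\rangle$. Both are non-constant, because both will occur in forbidden statements. For each unknown $a$, introduce a vertical variable $L_a$ and assign to $a$ the value $x(L_a)/x(L_e)$. Every $L_a$ will occur in a gadget, so all these values are defined and non-zero.

For each equation, introduce new horizontal variables $B$ and $B'$.

- For $a+b=c$, add $\Gamma(L_a,L_c;B,B')$ and $\Gamma(L_b,L_c;B',B)$. By (3), $(1-c/a)(1-c/b)=1$. As $c\neq0$, this gives $c=a+b$.
- For $a\cdot b=c$, add $\Gamma(L_a,L_c;B,B')$ and $\Gamma(L_e,L_b;B,B')$. By (3), $c/a=b$.

**Probabilities.** For a constraint $\mathrm{prob}(a)$, introduce a variable $R_a$ and forbid $\langle R_a,R\rangle$. Require $\langle R_a,S\mid R\rangle$, and require $\langle R_a,L\mid R,S\rangle$ for $L\in\{L_a,L_e\}$.

For these $L$ we obtain $\mathbb E[\tilde R_a\mid R,S,L]=\lambda\tilde R$ with $\lambda\neq0$. Therefore

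$$\kappa_{R_aS}=0,\qquad\kappa_{LR_a}=\lambda\kappa_{LR},\qquad\kappa_{LR_aS}=\lambda\kappa_{LRS}.\tag{4}$$

So $(R_a,S)$ is a frame, in which $L_a$ and $L_e$ are vertical with unchanged values.

Working in this frame, introduce horizontal variables $B$ and $B'$ and add $\Gamma(L_a,L_e;B,B')$. Further, require $\langle B,B'\mid R_a,S\rangle$ and $\langle B,B'\mid R_a\rangle$.

As $B$ and $B'$ are horizontal, there are non-zero functions $g$ and $g'$ with

$$\mathbb E[\tilde B\mid R_a,S]=g(R_a)\tilde S,\qquad \mathbb E[\tilde B'\mid R_a,S]=g'(R_a)\tilde S.$$

Under the first of the two statements, the covariance of $B$ and $B'$ given $R_a$ is $v_S\,g(R_a)g'(R_a)$. The second statement thus says that $gg'=0$. So $g$ and $g'$ are non-zero multiples of $R_a$ and $1-R_a$, in some order.

Let $r:=\mathbb ER_a\in(0,1)$. A multiple of $R_a$ gives the value $r(1-r)/r=1-r$. A multiple of $1-R_a$ gives the value $-r(1-r)/(1-r)=-r$. Hence $\{y(B),y(B')\}=\{1-r,-r\}$, and (3) yields

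$$a=\frac{y(B)}{y(B)-y(B')}\in\{r,1-r\}.$$

This proves a).

**Proof of b).** We identify each unknown with its value in the formal solution. Let $R$ and $S$ be roots with probability $u$. Let $R_a$ be a child of $R$ with $\Pr(R_a=1\mid R)=a+u^2\tilde R$. Then $\mathbb ER_a=a$, the statements imposed on $R_a$ in preparation for (4) are met, and (4) holds.

Every other variable $X$ is a leaf. Its parents form the frame $(R_*,S)$ in which it was introduced, and

$$\Pr(X=1\mid R_*,S)=u+u^2\phi_X.$$

We use two kinds of functions $\phi_X$:

- The *point* $(x,y)$ is $\tilde R_*\tilde S-x\tilde R_*-y\tilde S$.
- The *line* $[\ell_0,\ell_1,\ell_2]$ is $\ell_0\tilde R_*\tilde S+\ell_1v_S\tilde R_*+\ell_2v_{R_*}\tilde S$.

For a line $L$ we find $(\kappa_{LR_*S},\kappa_{LR_*},\kappa_{LS})=u^2v_{R_*}v_S\,(\ell_0,\ell_1,\ell_2)$. So for a point and a line, (2) becomes $\ell_0=x\ell_1+y\ell_2$.

Let $L_a$ be the line $[a,1,0]$. Let $B$ and $B'$ be the lines $[\beta,0,1]$ and $[\beta',0,1]$, where

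$$(\beta,\beta')=\begin{cases}(a,-b)&\text{for } a+b=c,\\ (1,1-b)&\text{for } a\cdot b=c,\\ (-a,1-a)&\text{for }\mathrm{prob}(a).\end{cases}$$

In every gadget, the values $\xi,\xi',\eta,\eta'$ of its four arguments then satisfy $\xi'/\xi+\eta'/\eta=1$, with $\xi,\xi',\eta\neq0$. Let $X_1,X_2,X_3$ be the points $(\xi,0)$, $(0,\eta)$, $(\xi',\eta')$, and let $L$ be the line $[\xi\eta,\eta,\xi]$.

All instances of (2) now hold, where we use (4) for $L_a$ and $L_e$ in the frame $(R_a,S)$. The covariances with the frame vanish exactly as the gadget prescribes. The statements conditioning on a frame hold because a leaf is independent of all other variables given its parents.

Finally, for $\mathrm{prob}(a)$ we have $\phi_B=a(1-R_a)\tilde S$ and $\phi_{B'}=(1-a)R_a\tilde S$. Thus $gg'=0$, and $\langle B,B'\mid R_a\rangle$ holds. All entries lie in $u\mathbb Z[u]$ and have a positive coefficient at $u$, so this is a formal network. $\square$

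It remains to replace the forbidden statements by a single one.

**Lemma 7.** *From a non-empty set $\Delta$ of unconditional statements over $\mathbf V$ one can compute a set $\Sigma_1$ of statements with one conditioning variable and an unconditional statement $\sigma$, over a larger set of variables, with the following properties.*

*a) If $\Sigma_1$ holds and $\sigma$ fails in a distribution, then all of $\Delta$ fails.*

*b) Every formal distribution on $\mathbf V$ in which all of $\Delta$ fails extends to one in which $\Sigma_1$ holds and $\sigma$ fails.*

*Proof.* For non-constant $Q$, we have $\mathbb E[\tilde P\mid Q]=\kappa_{PQ}\tilde Q/v_Q$ and $\mathbb E\tilde Q^3=(1-2\mathbb EQ)v_Q$. Testing the conditional covariance of $P$ and $P'$ against $1$ and $\tilde Q$ shows that $\langle P,P'\mid Q\rangle$ is equivalent to

$$\kappa_{PP'}=\kappa_{PQ}\kappa_{QP'}/v_Q,\qquad\kappa_{PQP'}=(1-2\mathbb EQ)\,\kappa_{PP'}.\tag{5}$$

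For constant $Q$, the statement says that $\kappa_{PP'}=0$. In both cases, $\langle P,P'\mid Q\rangle$ and $\kappa_{PP'}\ne0$ imply $\kappa_{PQ}\ne0$ and $\kappa_{QP'}\ne0$.

Write $\Delta=\{\langle A_j,B_j\rangle:1\le j\le m\}$ and introduce variables $N_1,\dots,N_{2m}$. Let $\sigma:=\langle N_1,N_{2m}\rangle$, and let $\Sigma_1$ consist of

$$\langle N_{2j-1},B_j\mid A_j\rangle,\quad\langle N_{2j-1},N_{2j}\mid B_j\rangle\qquad(1\le j\le m),$$

$$\langle N_1,N_{i+1}\mid N_i\rangle\qquad(2\le i<2m).$$

a) If $\sigma$ fails, downward induction along the second row shows that all pairs $N_i,N_{i+1}$ are dependent. The first row then shows that $N_{2j-1}$ and $B_j$ are dependent, and hence so are $A_j$ and $B_j$.

b) Give each $N_i$ the mean $u$. Let $\varepsilon$ be $u^4$ times the product of the variances of all old and new variables. Assign the covariance $\varepsilon$ to the pairs $\{N_{2j-1},A_j\}$ and $\{N_{2j},B_j\}$ for $j\le m$, and to $\{N_{2j},N_{2j+1}\}$ for $j<m$.

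Now go through $\Sigma_1$ in the displayed order, and use (5) to *define* $\kappa_{PP'}$ and $\kappa_{PQP'}$. Each step uses covariances that are already known and defines a new pair and a new triple. All covariances so defined are non-zero.

They also lie in $u^4\mathbb Z[u]$. Indeed, the first row gives

$$\kappa_{N_{2j-1}B_j}=\frac{\varepsilon}{v_{A_j}}\,\kappa_{A_jB_j},\qquad \kappa_{N_{2j-1}N_{2j}}=\frac{\varepsilon}{v_{A_j}}\cdot\frac{\varepsilon}{v_{B_j}}\,\kappa_{A_jB_j}.$$

Hence every $\kappa_{N_iN_{i+1}}$ is a multiple of $u^4v_{N_i}$, which settles the second row.

Keep $\kappa_T$ for $T\subseteq\mathbf V$, and set all remaining $\kappa_T$ to zero. The family with these means and central moments is

$$m_X=\sum_{T\subseteq X}\kappa_T\prod_{A\in X\setminus T}\mathbb EA .$$

The terms with $T\subseteq\mathbf V$ sum to $m_{X\cap\mathbf V}\,u^{|X\setminus\mathbf V|}$. Every other non-zero term has $|T|\le3$ and $\kappa_T\in u^4\mathbb Z[u]$, so it is divisible by $u^{|X|+1}$. Thus we obtain a formal distribution that extends the given one. By (5), $\Sigma_1$ holds, and $\sigma$ fails since $\kappa_{N_1N_{2m}}\neq0$. $\square$

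### A.4 Proofs of Theorems 2 to 4

*Proof of Theorem 2.* Apply Lemmas 5, 6 and 7 in turn, and put $\Sigma:=\Sigma_0\cup\Sigma_1$.

Assume i). By Lemmas 5a), 6b) and 7b), there is a formal distribution in which $\Sigma$ holds and $\sigma$ fails. Lemma 3a) gives iii), and iii) trivially implies ii).

Assume ii), and choose algebraically independent parameters in $(0,1)$. By Proposition 1, $\Sigma$ holds and $\sigma$ fails in the resulting distribution. By Lemma 7a), all of $\Delta$ fails. Lemma 6a) gives a solution of the arithmetic system in this distribution, and Lemma 5b) gives i).

So the rule is valid if and only if $F$ has no integer zero. The set of such $F$ is not recursively enumerable. $\square$

*Proof of Theorem 3.* Compute $\mathbf V$, $\Sigma_0$ and $\Delta$ from $F$ by Lemmas 5 and 6. Consider the finitely many independence models over $\mathbf V$ that contain $\Sigma_0$ and are disjoint from $\Delta$.

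If $F$ has an integer zero, one of them is the model of a causally sufficient instance, by Lemmas 5a), 6b) and 3b). Conversely, if one of them is the model of any instance, then $F$ has an integer zero by Proposition 1 and Lemmas 6a) and 5b). An algorithm for either problem would therefore decide Hilbert's tenth problem. $\square$

*Proof of Theorem 4.* Let $\mathbf W$ consist of $\mathbf V$ and $k$ further variables, and fix a linear order on $\mathbf W$. Let $\mathcal C$ be the finite set of propositional clauses with head in $\mathbf W$ whose body is a set of literals over earlier variables. The *type* of a clause records whether its body has a positive literal and whether it has a negative literal. Take an indeterminate $q_\tau$ for each of the four types.

A vector $n\in\mathbb N^{\mathcal C}$ defines a polynomial distribution $\mu_n$ by

$$\Pr(A=0\mid\text{earlier variables})=\prod_\gamma q_{\mathrm{type}(\gamma)}^{\,n_\gamma},$$

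where $\gamma$ ranges over the clauses with head $A$ and true body. We claim that the required instance exists if and only if $\mathcal I$ is the independence model on $\mathbf V$ of $\mu_n$, for some order and some $n$.

Given an instance, restrict it to $\mathbf V$ and its ancestors and order these topologically. Unused variables of $\mathbf W$ receive no clauses. All groundings of the $i$-th random clause have the same type $\tau_i$. Substitute $1-\pi_i:=q_{\tau_i}^{K^i}$. For large $K$, this substitution is injective on the monomials in the $1-\pi_i$ that occur in (1). It therefore preserves the independence model, and it produces some $\mu_n$.

Conversely, given $n$, use one random clause per type. It has $|\mathbf W|$ positive causes or none, and $|\mathbf W|$ negative causes or none, according to its type. Its condition is a database relation that lists the heads and bodies, which we pad by repeating literals. An additional argument of this relation repeats $\gamma$ exactly $n_\gamma$ times. Acyclicity is enforced as in Program 1. This instance has the distribution $\mu_n$, with $q_\tau$ equal to one minus the parameter of type $\tau$. Its only possible hidden ancestors of $\mathbf V$ are those in $\mathbf W$. This proves the claim.

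Finally, expand an equation (1) for $\mu_n$ and move the negative terms to the other side. It takes the form

$$\sum_j q^{\ell_j(n)}=\sum_j q^{\ell'_j(n)}$$

with computable linear maps $\ell_j,\ell'_j:\mathbb N^{\mathcal C}\to\mathbb N^4$. This is an identity in $q$ if and only if the two lists of exponent vectors are permutations of each other. That condition is a Boolean combination of linear equations in $n$. So for each of the finitely many orders, the existence of a suitable $n$ is a sentence of Presburger arithmetic, which is decidable. $\square$
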